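# Shaping Pulse Trains to Pattern Populations of Nearly Identical Monotone Bistable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask which on/off patterns can be written on a population of bistable cells that all receive the same open-loop train of pulses. We consider strongly monotone systems with two stable steady states and one saddle, which can be switched in both directions, and cells whose parameters are close to a nominal value. The switching thresholds induce an order on the parameters. Suppose that the saddle repels faster than one of the stable states attracts. We show that any two disjoint compact sets of cells which respect this order with a fixed angular margin are sent to opposite states by one pulse train. The admissible spread of parameters depends on the margin, but not on the pattern or the number of cells. For generic nominal parameters and generic finite populations of sufficiently small spread, the writable patterns are exactly the upper sets of the order. The results apply to the LacI-TetR switch with two inputs. A counterexample with four cells shows that the condition on the saddle cannot be dropped.

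## I. Introduction

In this paper we investigate how to drive different cells to different steady states with a single input. The question arises in synthetic biology, where an inducer or a light source acts on a whole culture and individual cells are difficult to measure. Each cell carries the same bistable circuit, for example a genetic toggle switch [3], with slightly different parameters. We use trains of rectangular pulses,
$$u(t)=\mu_j\ \text{ for } t_{j-1}\le t<t_j,\quad j=1,\dots,m,\qquad u(t)=0\ \text{ for } t\ge t_m, \tag{1}$$
with $t_0=0$. We want to describe the sets of cells that such a train can leave on while it leaves all other cells off.

Sootla, Oyarzún, Angeli and Stan [1] showed that the pulses which switch a monotone system are delimited by a non-increasing curve, the switching separatrix. They also showed that ordered vector fields have nested switching sets. This makes pulses robust, but it limits their selectivity, since a cell cannot be switched on without the cells above it. For toggle switches with incomparable vector fields they observed separatrices that cross, so that either cell can be switched without the other. It is natural to ask whether such pairwise distinctions can be combined in a large population.

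Common inputs have been used to keep many toggle switches undecided [4] and to regulate the fraction of cells in each state [5]. Ensemble control [6], [7] steers families of systems by Lie brackets. It aims at approximate controllability, which an invariant order rules out. Closer to our problem are hysteresis elements with nested thresholds [8], and the dissipative networks of [9], in which pulses of one input actuate individual bistable elements. In those works selectivity comes from a particular arrangement of the elements. We are not aware of an earlier description of the writable patterns for a general class of monotone systems.

*Contributions.* We associate with a switch a convex cone $K$ of parameter changes which, to first order, never hinder switching on. Our main result concerns strongly monotone switches that can be driven both ways and satisfy one inequality between eigenvalues. Near the nominal parameter, every pattern compatible with $K$ with a given margin can be written, even on a continuum of cells with unknown initial states. For generic finite populations of small spread this gives a necessary and sufficient condition: a pattern can be written if and only if it can be written on every pair of cells. We also show that this principle fails for the cubic switch, which violates the inequality.

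The proofs borrow several ideas. The dominant Koopman eigenfunction is used for pulse control in [2]. Obtaining flows as limits of rescaled compositions is familiar from local dynamics [10], and increasing maps are approximated by compositions of simple flows in [11]. Cross-ratios and the Schwarzian derivative are classical tools [12]. Our three-level protocol imitates the textbook evaluation of a disjunctive normal form by a branching program of width three.

*Organisation.* Section II states the problem and explains the mechanism. Section III contains the theoretical results and Section IV describes the pulse train. Section V treats the LacI-TetR switch and Section VI gives the counterexample. Proofs are collected in the Appendix.

*Notation.* We write $x\succeq y$ if $x-y$ has nonnegative entries, $x\succ y$ if also $x\ne y$, and $x\gg y$ if all entries of $x-y$ are positive. Order intervals are denoted by $[x,y]$ and the Euclidean norm by $\|\cdot\|$. Smooth means $C^\infty$.

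## II. Preliminaries

A cell is a control system
$$\dot x=g(x,u,p),\qquad x\in\mathcal D,\quad u\in\mathcal U,\quad p\in\mathcal P. \tag{2}$$
Here $\mathcal D\subset\mathbb R^n$ is a compact box and $\mathcal P\subset\mathbb R^d$ is open. The set $\mathcal U$ of input values contains $0$ and may be finite. We identify a cell with its parameter $p$.

For a train $u$ of the form (1), let $\phi_u(x,p)$ be the state at time $t_m$ of the cell $p$ started at $x$. An interval on which $u=0$ is called a *rest*, and $\phi_t$ denotes the flow during a rest of length $t$.

### A. Problem Formulation

We make the following **assumptions** for every $p\in\mathcal P$.

**A1.** For every $u\in\mathcal U$, the vector field is smooth in $(x,p)$ near $\mathcal D\times\mathcal P$ and leaves $\mathcal D$ forward invariant. On $\mathcal D$ the matrix $D_xg$ is irreducible, with nonnegative off-diagonal entries.

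**A2.** The unforced system has exactly three steady states, all hyperbolic and interior to $\mathcal D$. Two of them, $s^0(p)\ll s^1(p)$, are stable. The third, $s^*(p)$, has a one-dimensional unstable manifold. Every unforced trajectory converges to a steady state.

**A3.** There are $u^\pm\in\mathcal U$ with $g(x,u^-,p)\prec g(x,0,p)\prec g(x,u^+,p)$ on $\mathcal D$. Some train switches the cell from $s^0$ to $s^1$, and some train switches it back.

By A1 the system is strongly monotone, and $D_x\phi_u$ has positive entries [13], [14]. By the Perron–Frobenius theorem, the Jacobian at each steady state has a simple, real, strictly dominant eigenvalue with positive left and right eigenvectors. We denote these eigenvalues by $-\nu_0$, $-\nu_1$ and $\lambda$ at $s^0$, $s^1$ and $s^*$, and the right eigenvectors by $w_0$, $w_1$ and $w$. The last assumption concerns a nominal parameter $\bar p$.

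**A4.** At $\bar p$ we have $\lambda>\min(\nu_0,\nu_1)$.

A train *turns a cell on* (respectively, *off*) if the cell afterwards converges to $s^1(p)$ (respectively, $s^0(p)$). Given sets $P^1,P^0\subset\mathcal P$, our **control problem** is to find one train that turns all cells in $P^1$ on and all cells in $P^0$ off.

Let $\Sigma(p)$ be the stable manifold of the saddle. Near the saddle it is given by an equation $\sigma(x,p)=0$, with $\sigma$ smooth and $\nabla_x\sigma\gg0$. Hence two distinct ordered points cannot both converge to the saddle. It follows that a point $x\succ z\in\Sigma$ converges to $s^1$, and a point $x\prec z\in\Sigma$ converges to $s^0$. Invariance of $\Sigma$ and A3 give
$$\nabla_x\sigma\cdot g(z,u^-,p)<0<\nabla_x\sigma\cdot g(z,u^+,p)\quad\text{if }\sigma(z,p)=0. \tag{3}$$

**Definition 1.** A *threshold train* at $p$ takes $s^0(p)$ to a point of $\Sigma(p)$ near the saddle. Its *threshold gradient* is
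$$\ell=\nabla_q\,\sigma\big(\phi_u(s^0(q),q),q\big)\big|_{q=p}.$$
We set
$$K(p)=\{v\in\mathbb R^d:\ \ell\cdot v\ge0\text{ for all threshold gradients }\ell\text{ at }p\}.$$

Appending a rest or changing $\sigma$ multiplies $\ell$ by a positive number, so $K(p)$ is a well-defined closed convex cone. We call the relation $v'-v\in K$ an order, although it need not be antisymmetric. The cone contains every $v$ with $D_pg\,v\succeq0$ on $\mathcal D\times\mathcal U$, which is the infinitesimal form of the comparison in [1].

### B. Mechanism of Pattern Writing

A bistable cell stores one bit, so testing a new condition on $p$ tends to erase the outcome of earlier tests. We overcome this by using pulses to create additional stable levels. In this subsection $p=\bar p$.

The unstable manifold of $s^*$ has a smooth parametrisation $\Gamma:\mathbb R\to\mathcal D$ with
$$\Gamma(0)=s^*,\qquad\Gamma'(0)=w,\qquad\phi_t(\Gamma(y))=\Gamma(e^{\lambda t}y).$$
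Positivity of $D_x\phi_t$ gives $\Gamma'\gg0$. Therefore $\Gamma(-\infty)=s^0$ and $\Gamma(+\infty)=s^1$.

Suppose that we reset the cell, let it rest near $s^0$, carry it to $\Sigma$ and let it rest again. The first rest compresses the initial state $x$ into one small number, proportional to a function $\psi(x)$. The second rest magnifies this number along $\Gamma$. Repeating the cycle composes the sigmoid $\psi\circ\Gamma$ with affine maps of our choice. Under A4 this sigmoid has a slowly decaying tail, and the compositions turn out to approximate every increasing function.

**Proposition 1.** *Let A1–A4 hold. There is a smooth function $\psi:\mathcal D\to\mathbb R$ with $\nabla\psi\gg0$ and the following property. For every non-decreasing $C^1$ function $F:\mathbb R\to\mathbb R$, the map $\Gamma\circ F\circ\psi$ is a limit in $C^1(\mathcal D)$ of maps $\phi_u(\cdot,\bar p)$.*

Given $y_1<\dots<y_N$, take $F$ equal to $y_j$ near $\psi(\Gamma(y_j))$. An approximating train then contracts a small ball around each $\Gamma(y_j)$ into itself. Thus periodic pulses can give such a switch arbitrarily many exponentially stable periodic responses. We shall need three levels.

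## III. Theoretical Results

We first record the obstruction.

**Proposition 2.** *Let A1–A3 hold, let the segment from $p$ to $p'$ lie in $\mathcal P$, and let $p'-p\in K(q)$ for all $q$ on this segment. If both cells start in their steady states $s^0$, then no train turns $p$ on and $p'$ off.*

Our main result says that, locally and up to a margin, there is no other obstruction.

**Theorem 1.** *Let A1–A4 hold. For every $\kappa>0$ there is a ball $B$ centred at $\bar p$ with the following property. Let $P^0,P^1\subset B$ be disjoint compact sets such that*
$$\operatorname{dist}\big(p'-p,K(\bar p)\big)\ge\kappa\|p'-p\|\quad\text{for all }p\in P^1,\ p'\in P^0. \tag{4}$$
*Then one pulse train turns every cell in $P^1$ on and every cell in $P^0$ off, whatever their initial states in $\mathcal D$.*

The ball is chosen before the two sets, which may be infinite, interleaved and arbitrarily close to each other. If $K(\bar p)=\{0\}$, then (4) always holds with $\kappa=1$, and any two disjoint compact subsets of $B$ can be separated.

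For finite populations we obtain an exact description.

**Theorem 2.** *Let A1–A3 hold. There is a residual set $\mathcal P_0\subset\mathcal P$, equal to $\mathcal P$ if $K$ is constant, with the following property. Let $\bar p\in\mathcal P_0$ satisfy A4. Let $v_1,\dots,v_N$ be distinct vectors such that $v_i-v_j\notin\partial K(\bar p)$ for $i\ne j$. Consider the cells $\bar p+\varepsilon v_i$, started in their steady states $s^0$. For all sufficiently small $\varepsilon>0$ and all $S\subset\{1,\dots,N\}$, the following are equivalent:*

1. *Some train turns the cells in $S$ on and all other cells off.*
2. *For every $j\in S$ and $i\notin S$, some train turns $j$ on and $i$ off.*
3. *$S$ is an upper set, that is, $j\in S$ and $v_i-v_j\in K(\bar p)$ imply $i\in S$.*

The condition on the $v_i$ excludes only a set of measure zero. In particular, if no two cells in Theorem 2 are comparable, then all $2^N$ patterns can be written.

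## IV. Construction of the Pulse Train

Choose a smooth $\chi:\mathbb R\to\mathbb R$ with $\chi'>0$ such that $\eta=\chi\circ\psi$ satisfies $\eta(\Gamma(y))=y$ for $|y|\le7$. Then $\nabla\eta\gg0$, and Proposition 1 holds with $\eta$ in place of $\psi$.

We call a state *accepted* if $\eta\ge4$ and *unaccepted* if $\eta\le3$. An unaccepted state is *rejected* if $\eta\le-3$. Fix non-decreasing $C^1$ functions $F:\mathbb R\to[-6,6]$ with the following values.

| Train | Values of $F$ |
|---|---|
| Start | $0$ everywhere |
| Hold | $-5$ on $(-\infty,-3]$; $0$ on $[-2,3]$; $5$ on $[4,\infty)$ |
| Amplify$_\pm$ | $\frac32(y\mp\frac12)$ on $[-3,1]$; $F(3)=\frac52$; $5$ on $[4,\infty)$ |
| Accept | $0$ on $(-\infty,-3]$; $5$ on $[-1,\infty)$ |
| Output | $-2$ on $(-\infty,3]$; $2$ on $[4,\infty)$ |

Each name denotes a train approximating $\Gamma\circ F\circ\eta$. We also use finitely many trains called Load, which convert a difference of parameters into a difference of states.

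A *filter* for $p\in P^1$ and $p'\in P^0$ consists of several Holds, one Load and several Amplify trains. It keeps $p$ near the middle level and rejects all unaccepted cells near $p'$. Accepted cells remain accepted throughout.

**Algorithm 1** (writing a pattern).

1. Apply Start.
2. For each $p$ in a suitable finite subset of $P^1$, apply filters until all of $P^0$ is rejected, and then apply Accept.
3. Apply Output.

All choices are made in advance from the model, so no measurements are needed. The building blocks come from a finite list that does not depend on the pattern. This is why one ball $B$ serves all patterns.

## V. Illustration on the LacI-TetR Switch

Consider the model of [1] with a second input:
$$\dot x_1=\frac{40}{1+x_2^4}+0.05-x_1+p_1u_1,\qquad \dot x_2=\frac{30}{1+x_1^4}+0.1-x_2+p_2u_2 .$$
The sensitivities $p_1,p_2$ are close to $1$, and $\mathcal U=\{(0,0),(\mu,0),(0,\mu)\}$ with $\mu$ large enough to switch the system. In the coordinates $(x_1,-x_2)$, A1 and A3 hold on a large box in the open positive quadrant. The unforced system has two stable nodes and a saddle [1], and bounded trajectories of planar monotone systems converge [13]. This gives A2.

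At a steady state the eigenvalues are $-1\pm\sqrt G$, where $G$ is the product of the off-diagonal entries of the Jacobian. Hence $\nu_0,\nu_1<1$, and A4 holds whenever $G\ge4$ at the saddle. Numerically, $s^*\approx(1.93,2.12)$, $G\approx13.2$ and $\lambda\approx2.63$.

Here the cone is explicit. By monotonicity, all threshold gradients satisfy $\ell_1\ge0\ge\ell_2$. A threshold pulse in $u_1$ has $\ell_1>0=\ell_2$. Switching on, resting, and returning to $\Sigma$ with $u_2$ gives a gradient that tends to a negative multiple of $(0,1)$ as the rest grows. Therefore
$$K(p)=\{v:\ v_1\ge0\ge v_2\}\quad\text{for every }p,$$
which is the order given by the comparison of vector fields. If the cells differ only in a common sensitivity $p_1=p_2$, then $K=\{0\}$. Theorem 1 also applies when the kinetic constants vary, although we do not compute the cone in that case.

## VI. A Counterexample

Without A4, a pattern may be writable on every pair of cells but not on the population. Consider
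$$\dot x=x-x^3+u_0+\sum_{k,l=1}^2u_{kl}\,p_{kl},\qquad x\in[-2,2], \tag{5}$$
where $|u_0|\le1$, each $u_{kl}\in\{0,1\}$, and at most one channel $u_{kl}$ is active at a time.

For small $p$, A1–A3 hold, while $\lambda=1$ and $\nu_0=\nu_1=2$. Threshold gradients are nonnegative, and using a single channel gives a positive multiple of the corresponding basis vector. Thus $K(p)=\mathbb R^4_{\ge0}$. For $i,j\in\{1,2\}$ define cells $a^i$ and $b^j$ by
$$a^i_{kl}=\begin{cases}\varepsilon/5&k=i,\\-\varepsilon&k\ne i,\end{cases}\qquad b^j_{kl}=\begin{cases}0&l=j,\\\varepsilon&l\ne j.\end{cases}$$

**Proposition 3.** *Let $\varepsilon>0$ be small and let the four cells start at $s^0=-1$. For every $i,j$, some train turns $a^i$ on and $b^j$ off. No train turns both $a^1,a^2$ on and both $b^1,b^2$ off.*

## VII. Conclusion and Discussion

We have shown that, under A1–A4, one open-loop signal can write on nearly identical cells any pattern that respects their order with a margin. The saddle is used both to amplify small parameter differences and to create the extra memory needed to combine them.

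The results are local in the parameters and require switching in both directions. We give no bounds on the radius of $B$, the length of the trains or the required timing accuracy. Noise will limit the achievable resolution, and quantifying this is a natural next step. We also do not claim that A4 is necessary. It is used only to show that $((\psi\circ\Gamma)')^{-1/2}$ is not convex. Describing the writable patterns of systems such as (5) remains open.

## References

[1] A. Sootla, D. Oyarzún, D. Angeli, G.-B. Stan, "Shaping pulses to control bistable biological systems," arXiv:1409.6150.

[2] A. Sootla, A. Mauroy, D. Ernst, "An optimal control formulation of pulse-based control using Koopman operator," arXiv:1707.08462.

[3] T. Gardner, C. Cantor, J. Collins, "Construction of a genetic toggle switch in *Escherichia coli*," *Nature*, vol. 403, 2000.

[4] J.-B. Lugagne et al., "Balancing a genetic toggle switch by real-time feedback control and periodic forcing," *Nat. Commun.*, vol. 8, 2017.

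[5] D. Salzano, D. Fiore, M. di Bernardo, "Ratiometric control of cell phenotypes in monostrain microbial consortia," *J. R. Soc. Interface*, vol. 19, 2022.

[6] J.-S. Li, N. Khaneja, "Ensemble control of Bloch equations," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[7] A. Agrachev, Y. Baryshnikov, A. Sarychev, "Ensemble controllability by Lie algebraic methods," *ESAIM Control Optim. Calc. Var.*, vol. 22, 2016.

[8] I. Mayergoyz, *Mathematical Models of Hysteresis*. Springer, 1991.

[9] F. N. Piñan Basualdo, B. Gorissen, "Dynamically enabled transition pathways in multistable systems," arXiv:2607.24070.

[10] I. Nakai, "Separatrices for non solvable dynamics on $\mathbb C,0$," *Ann. Inst. Fourier*, vol. 44, 1994.

[11] Q. Li, T. Lin, Z. Shen, "Deep learning via dynamical systems: an approximation perspective," *J. Eur. Math. Soc.*, vol. 25, 2023.

[12] W. de Melo, S. van Strien, *One-Dimensional Dynamics*. Springer, 1993.

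[13] H. L. Smith, *Monotone Dynamical Systems*. AMS, 1995.

[14] D. Angeli, E. Sontag, "Monotone control systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.

## Appendix: Proofs

The proof of Proposition 1 requires two lemmas. The first collects standard asymptotics of long rests, and the second concerns compositions of scalar maps. The parameter is $\bar p$ unless it is displayed.

**Lemma 1.**

1. *For $i=0,1$ there is a smooth function $\psi_i$ on the domain of attraction of $s^i$, with $\nabla\psi_i\gg0$, such that*
$$e^{\nu_it}(\phi_t(x)-s^i)\to\psi_i(x)w_i$$
*locally uniformly with all derivatives.*
2. *If $z\in\Sigma$ is close enough to $s^*$, there is $\omega>0$ such that*
$$e^{-\lambda t}D_{(x,p)}\phi_t(z,\bar p)\to\omega\,w\,D_{(x,p)}\sigma(z,\bar p). \tag{6}$$
*Moreover, $\Phi_t(\xi)=\phi_t(z+e^{-\lambda t}\xi)$ converges to $\Gamma(\omega\nabla_x\sigma(z)\cdot\xi)$ in $C^1$ on bounded sets.*

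*Proof.* We use a consequence of Gronwall's inequality and variation of constants. Let $J$ have a simple, real, strictly dominant eigenvalue $\rho$, and let $E(t)$ be integrable. Then the transition matrix of $J+E(t)$ from time $s$ to time $t$ is bounded by $Ce^{\rho(t-s)}$, where $C$ depends only on $J$ and a bound for $\int\|E\|$. After multiplication by $e^{-\rho t}$, it converges as $t\to\infty$ to a matrix with range in the dominant eigenspace.

**1)** The trajectory converges exponentially, so $\phi_t(x)-s^i$ and its first derivatives are $O(e^{-\nu_it})$. The higher variational equations are forced by products of lower derivatives, so by induction the same bound holds for all derivatives. Hence $\zeta=e^{\nu_it}(\phi_t(x)-s^i)$ satisfies
$$\dot\zeta=(J+\nu_iI)\zeta+O(e^{-\nu_it})$$
in every $C^r$ norm, where $J$ is the Jacobian at $s^i$. This gives the convergence. At $s^i$ the gradient of $\psi_i$ is a positive left eigenvector of $J$. Positivity elsewhere follows from $\psi_i=e^{\nu_it}\psi_i\circ\phi_t$.

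**2)** Adjoin the equation $\dot p=0$. The dominant eigenvalue at the saddle is still $\lambda$, so the limit in (6) exists, is continuous in $z$, and has range in $\mathbb Rw$. It vanishes on vectors tangent to $\{\sigma=0\}$, because these stay bounded under the variational flow. It is therefore a multiple of $w\,D\sigma$. The multiple is positive at $z=s^*$, and hence nearby.

Next we bound $\Phi_t$. Put $\Delta(s)=\phi_s(z+e^{-\lambda t}\xi)-\phi_s(z)$. As long as $\int_0^s\|\Delta\|\le1$, the transition estimate gives $\|\Delta(s)\|\le Ce^{\lambda(s-t)}\|\xi\|$. For small $\xi$ this keeps the integral below $1$ up to time $t$. The first $\xi$-derivative is then $O(e^{\lambda(s-t)})$. The second derivative at time $t$ is bounded by a constant times
$$\int_0^te^{\lambda(t-s)}e^{2\lambda(s-t)}\,ds\le1/\lambda.$$
The identity $\Phi_t(\xi)=\phi_T(\Phi_{t-T}(e^{-\lambda T}\xi))$, with $T$ fixed, extends this uniform $C^2$ bound to every bounded set.

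Put $y=\omega\nabla_x\sigma(z)\cdot\xi$. By the same identity, Taylor's formula and (6), every limit point of $\Phi_t(\xi)$ has the form
$$\phi_T\big(s^*+e^{-\lambda T}(yw+O(e^{-\lambda T}))\big)$$
for all large $T$. The point $\Gamma(y)=\phi_T(\Gamma(e^{-\lambda T}y))$ has this form too. The derivative bound for $z=s^*$ shows that the two points differ by $O(e^{-\lambda T})$, so they coincide. The $C^2$ bound upgrades pointwise convergence to $C^1$ convergence. ∎

**Lemma 2.** *Let $k:\mathbb R\to\mathbb R$ be smooth and bounded, with $k'>0$, and suppose that $(k')^{-1/2}$ is not convex. Then every non-decreasing $C^1$ function is, on each compact interval, a $C^1$ limit of compositions of $k$ and increasing affine maps.*

*Proof.* Let $\mathcal G$ consist of the maps on open intervals that are local $C^1$ limits of such compositions. It is closed under composition, where defined, and under local $C^1$ limits.

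For an open interval $J$, let $\mathcal V(J)$ be the set of smooth functions $X$ on $J$ with the following property. On every relatively compact open subinterval there are maps $F_h\in\mathcal G$ with
$$F_h=\mathrm{id}+hX+o(h)\quad\text{in }C^1\text{ as }h\downarrow0.$$
Composition shows that $\mathcal V(J)$ is a convex cone, and a diagonal argument shows that it contains all smooth local $C^1$ limits of its elements. The iterates $(F_{t/m})^m$ converge in $C^1$ to the time-$t$ flow of $X$ wherever that flow stays in $J$. These forward flows therefore belong to $\mathcal G$.

**A.** Affine maps give $\pm1,\pm y\in\mathcal V(\mathbb R)$. For any $c$,
$$\frac{k(c+hy)-k(c)}{hk'(c)}=y+h\frac{k''(c)}{2k'(c)}y^2+O(h^2).$$
Since $k$ is bounded and not constant, $k''$ takes both signs. Thus $\pm y^2\in\mathcal V(\mathbb R)$. Their flows $M_t(y)=y/(1-ty)$, defined for $ty<1$, lie in $\mathcal G$ for all real $t$.

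**B.** Compose $(k(c+y)-k(c))/k'(c)$ with the map $M_t$ that cancels its quadratic term. The result is $y+\frac16Sk(c)y^3+O(y^4)$, where
$$Sk=\frac{k'''}{k'}-\frac32\Big(\frac{k''}{k'}\Big)^2=-2\sqrt{k'}\,\big((k')^{-1/2}\big)''.$$
Conjugating by $y\mapsto\sqrt h\,y$ gives $Sk(c)y^3\in\mathcal V(\mathbb R)$. By hypothesis $Sk$ is positive somewhere. It is also negative somewhere. Otherwise $(k')^{-1/2}$ would be positive and concave on $\mathbb R$, hence constant, and $k$ would be unbounded. So $\pm y^3\in\mathcal V(\mathbb R)$.

**C.** Let $J$ be bounded. Conjugating by $M_t$ gives $\pm y^3/(1-ty)\in\mathcal V(J)$ for small $|t|$. The closed linear space $\mathcal V(J)\cap-\mathcal V(J)$ contains the $t$-derivatives of these functions at $t=0$. It therefore contains all polynomials, and hence all smooth functions.

A smooth increasing diffeomorphism $F$ is the time-one map of the time-dependent vector field generating the isotopy $(1-s)\,\mathrm{id}+sF$. Freezing this field on short time intervals approximates $F$ in $C^1$, on compact intervals, by elements of $\mathcal G$. Such diffeomorphisms in turn approximate every non-decreasing $C^1$ function. ∎

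*Proof of Proposition 1.* **A.** After a long rest, the top corner of $\mathcal D$ is close to $s^1$, and a train from A3 then turns it off. By monotonicity, the combined train $R$ maps all of $\mathcal D$ into the domain of attraction of $s^0$. Set $\psi=\psi_0\circ\phi_R$, so that $\nabla\psi\gg0$.

A trajectory switching from $s^0$ to $s^1$ meets $\Sigma$. Stopping the input there and resting gives a threshold train $u$, with $z=\phi_u(s^0)$ as in Lemma 1.

Fix $a'>0$ and $c'\ge0$. Apply in turn $R$, a rest of length $s$, the train $u$, and a pulse $u^\pm$ of length $c'e^{-\nu_0s}$. By Lemma 1 the resulting state is
$$z+e^{-\nu_0s}\big(\psi(x)D_x\phi_u(s^0)w_0+c'g(z,u^\pm)+o(1)\big)$$
as $s\to\infty$, with $o(1)$ in $C^1(\mathcal D)$. Now rest for the time $t$ given by $e^{\lambda t}=a'e^{\nu_0s}$. By Lemma 1 the whole map converges in $C^1$ to $\Gamma(a\psi(x)+c)$, where
$$a=a'\omega\,\nabla_x\sigma\cdot D_x\phi_u(s^0)w_0,\qquad c=a'c'\omega\,\nabla_x\sigma\cdot g(z,u^\pm).$$
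By positivity and (3), every $a>0$ and every $c\in\mathbb R$ occur. Concatenating such trains, we obtain $\Gamma\circ F\circ\psi$ as a limit for every composition $F$ of $k=\psi\circ\Gamma$ and increasing affine maps.

**B.** The function $k$ is smooth and bounded, with $k'>0$. Suppose that $\nu_1<\lambda$; the case $\nu_0<\lambda$ is treated in the same way at $-\infty$. On $(0,\infty)$ the function $\psi_1\circ\Gamma$ increases strictly to $0$, so $\psi_1(\Gamma(1))<0$. Since $\Gamma(e^{\lambda t})=\phi_t(\Gamma(1))$, Lemma 1 gives
$$k(\infty)-k(y)\sim Cy^{-\nu_1/\lambda},\qquad C>0.$$

Because $k'$ is integrable, $(k')^{-1/2}$ is unbounded on $[0,\infty)$. If it were convex, it would grow at least linearly. This would give $k(\infty)-k(y)=O(1/y)$, contrary to $\nu_1<\lambda$. Hence Lemma 2 applies and completes the proof. ∎

*Proof of Proposition 2.* Suppose that a train $u$ turns $p$ on and $p'$ off, and put $q(s)=p+s(p'-p)$. Being turned on and being turned off are both open conditions on $s$. There is therefore a largest $s_1<1$ such that $q(s_1)$ is not turned off, and this cell ends on $\Sigma$. Append a rest so that it ends near the saddle.

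Let $c(s,\tau)$ be the value of $\sigma$ for the cell $q(s)$ after $u$ and a further pulse $u^+$ of length $\tau$. Then $c(s_1,0)=0$, $c(s,0)<0$ for $s$ slightly above $s_1$, and $\partial_\tau c>0$ by (3). The implicit function $\tau(s)$ defined by $c(s,\tau(s))=0$ vanishes at $s_1$ and is positive just after it.

Hence there is an $s>s_1$ with $\tau(s)>0$ and $\tau'(s)>0$. At this point $\partial_sc<0$. We have found a threshold gradient $\ell$ at $q(s)$ with $\ell\cdot(p'-p)<0$, a contradiction. ∎

*Proof of Theorem 1.* **A. Constants.** Since $\nabla\eta\gg0$ on the box $\mathcal D$, there is $M>0$ such that
$$\|x-x'\|\le M(\eta(x)-\eta(x'))\quad\text{for }x\succeq x'. \tag{7}$$
In particular, $\Gamma$ is $M$-Lipschitz on $[-7,7]$. Put $r=\min(1/4,M)$. Choose $\delta\in(0,1/8)$ so that $2\delta M\le r/2$ and, for $|y|\le6$, the $\delta$-ball around $\Gamma(y)$ lies in $[\Gamma(y-1),\Gamma(y+1)]$.

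By Proposition 1, we can choose the trains of Section IV and a closed ball $B$ centred at $\bar p$ such that, for all $p\in B$,
$$\|\phi_u(\cdot,p)-\Gamma\circ F\circ\eta\|_{C^1}<\delta,\qquad\|\eta\circ\phi_u(\cdot,p)-F\circ\eta\|_{C^1}<\delta. \tag{8}$$
Let $C>0$ be a Lipschitz constant in $p$ for $\phi_u$ and $\eta\circ\phi_u$, for these trains. Put $A=2C/r$. Below we shrink $B$ finitely many times, independently of $P^0$ and $P^1$.

**B. Hold.** By (8), Hold maps accepted states above $\Gamma(4)$, rejected states below $\Gamma(-4)$, and unaccepted states below $\Gamma(1)$. It maps $\{|\eta|\le1\}$ into $\mathcal I=[\Gamma(-1),\Gamma(1)]$, and it is a contraction of $\mathcal I$. Let $m(p)$ be its fixed point in $\mathcal I$, which is smooth in $p$.

Under repeated Holds, states with $|\eta|\le1$ converge to $m(p)$. By monotonicity, unaccepted states remain below the iterates of $\Gamma(1)$, which also converge to $m(p)$. Both convergences are uniform for $p\in B$.

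**C. Load.** Let $v\notin K(\bar p)$ be a unit vector, and take a threshold train $u$ whose gradient satisfies $\ell\cdot v<0$. Starting from $m(p)$, apply $R$, a long rest, and $u$. Then apply a short pulse $u^\pm$ that places the nominal cell exactly on $\Sigma$, which is possible by (3).

As the rest grows, the state before $u$ converges to $s^0(p)$ in $C^1$ near $\bar p$, and the length of the correcting pulse tends to zero. The gradient in $p$ of the final value of $\sigma$ therefore tends to $\ell$. Fix the rest so that this gradient is negative on $v$.

Append a second long rest and call the whole train $L$. Put $X(p)=\phi_L(m(p),p)$. As this rest grows, $X(\bar p)\to s^*$. By (6), $DX(\bar p)v$ grows without bound in the direction $-w$. Also $\Gamma(-4)\ll m(\bar p)\ll\Gamma(4)$, so the images of $\Gamma(-4)$ and $\Gamma(4)$ converge to $s^0$ and $s^1$. For a long enough rest we thus have, at $p=\bar p$,
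$$|\eta(X(p))|<1,\qquad\eta(\phi_L(\Gamma(4),p))>4,\qquad\eta(\phi_L(\Gamma(-4),p))<-3, \tag{9}$$
$$DX(p)v\ll0,\qquad D(\eta\circ X)(p)v<-A. \tag{10}$$

These conditions are open in $(v,p)$, and the unit vectors with $\operatorname{dist}(v,K(\bar p))\ge\kappa$ form a compact set. We select finitely many trains $L$ and shrink $B$ so that, for each such $v$, one of them satisfies (9) and (10) throughout $B$. We also require that $\Gamma(-1)$ converges to $s^0(p)$, and $\Gamma(1)$ to $s^1(p)$, for all $p\in B$. The ball is now fixed.

**D. Amplify.** Let $p\in P^1$ and $p'\in P^0$. By (4), one of the Loads corresponds to the direction of $p'-p$. Put $x=X(p)$, $x'=X(p')$ and $\Delta=\eta(x)-\eta(x')$. Integrating (10) along the segment and using (7), we get
$$\Delta\ge A\|p-p'\|>0,\qquad\|x-x'\|\le2M\Delta. \tag{11}$$

Apply Amplify$_+$ if $\eta(x)\ge0$ and Amplify$_-$ otherwise, and repeat. By (8), the cell $p$ has $|\eta|\le3/4+\delta<1$ after every step. Both trains preserve the sets of accepted, unaccepted and rejected states.

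Suppose that (11) holds and $x'$ is not rejected. Then both values of $\eta$ lie in $[-3,1]$, where $F$ has slope $3/2$. The errors due to (8) and to the difference of parameters total at most
$$\delta\|x-x'\|+C\|p-p'\|\le r\Delta.$$
After one step we therefore have
$$\Delta_{\rm new}\ge(\tfrac32-r)\Delta\ge\tfrac54\Delta,\qquad\|x_{\rm new}-x'_{\rm new}\|\le(\tfrac32M+r)\Delta\le2M\Delta_{\rm new}.$$
Thus (11) persists and $\Delta$ grows geometrically until $x'$ is rejected. One more step gives $\eta(x')<-3$.

Let $W$ be the Load followed by these steps. We have shown that
$$|\eta(\phi_W(m(p),p))|<1,\qquad\eta(\phi_W(m(p'),p'))<-3. \tag{12}$$

**E. Filters.** Precede $W$ by sufficiently many Holds. Step B, the strict inequalities (9) and (12), and monotonicity give a train with three properties:

- For every cell in $B$, it preserves the sets of accepted, unaccepted and rejected states.
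- For the cell $p$, it maps $\{|\eta|\le1\}$ into itself.
- For every cell in a neighbourhood of $p'$ in $B$, it maps unaccepted states to rejected states.

**F. The pattern.** Fix $p\in P^1$. Cover $P^0$ by finitely many of these neighbourhoods, concatenate the corresponding filters, and append Accept. Call this train $V_p$.

The train $V_p$ keeps accepted cells accepted. An unaccepted cell in $P^0$ is rejected by the filters, so it is unaccepted after Accept. Every cell ends above $\Gamma(-1)$. Finally, the cell $p$ started at $\Gamma(-1)$ ends with $\eta>4$. By continuity and monotonicity, the same holds for every cell in a neighbourhood of $p$ started above $\Gamma(-1)$.

Cover $P^1$ by finitely many of the latter neighbourhoods. Apply Start, which maps $\mathcal D$ into $\mathcal I$, and then the corresponding trains $V_p$. All cells in $P^1$ are now accepted, and all cells in $P^0$ are unaccepted. Output places the former above $\Gamma(1)$ and the latter below $\Gamma(-1)$. They converge to $s^1$ and $s^0$, respectively. ∎

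*Proof of Theorem 2.* For a fixed $v$, the set $Z_v=\{p:v\in K(p)\}$ is closed in $\mathcal P$. Indeed, let a threshold train at $p$ have $\ell\cdot v<0$. By (3), a short correcting pulse makes it a threshold train at any nearby parameter, with a nearby gradient.

Let $\mathcal P_0$ be the complement of the union of the relative boundaries of $Z_v$ over $v\in\mathbb Q^d$. This set is residual, and it equals $\mathcal P$ if $K$ is constant. If $\bar p\in\mathcal P_0$, then each rational vector of $K(\bar p)$ lies in $K(q)$ for all $q$ near $\bar p$. The same holds for each interior vector of $K(\bar p)$, since it is a convex combination of finitely many rational vectors of that cone.

The implication 1) ⇒ 2) is immediate. If $i\ne j$ and $v_i-v_j\in K(\bar p)$, then this vector is interior to the cone. For small $\varepsilon$, Proposition 2 forbids turning $j$ on and $i$ off, which gives 2) ⇒ 3).

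Under 3), the finitely many vectors $v_i-v_j$ with $j\in S$ and $i\notin S$ lie outside the closed cone $K(\bar p)$. Hence (4) holds with some $\kappa>0$ independent of $\varepsilon$, and Theorem 1 gives 1) for small $\varepsilon$. ∎

*Proof of Proposition 3.* Apply $u_0=1$ with the channel $u_{ij}$ active. The cell $a^i$ moves ahead of $b^j$ and crosses the saddle $0$ first. Stopping the pulse between the two crossings proves the first claim.

For the second claim, let $a,a'$ be the states of the cells $a^1,a^2$ in either order, and let $b,b'$ be those of $b^1,b^2$. The quantity
$$H=(a-b)(a'-b')+(a-b')(a'-b)$$
does not depend on these orders. Consider the open set
$$\mathcal Z=\{H>0,\ \max(a,a')>\max(b,b'),\ \min(a,a')>\min(b,b')\}.$$
The initial configuration lies outside $\mathcal Z$, and the desired final configuration lies inside. If the pattern could be written, there would be a time $t_*$ at which the configuration is on $\partial\mathcal Z$ and immediately after which it is in $\mathcal Z$.

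At time $t_*$ label the states so that $a\le a'$ and $b'\le b$. Put $\alpha=a'-b\ge0$, $\beta=a-b'\ge0$ and $\gamma=b-a$. Then $\alpha+\gamma\ge0$, $\beta+\gamma\ge0$ and
$$H=\alpha\beta-\gamma(\alpha+\beta+\gamma)\ge0.$$
If $\alpha\beta=0$, these inequalities force $\gamma=0$ and $H=0$. If $\alpha\beta>0$, then $H=0$ because the configuration is on the boundary, and so $0<\gamma\le\alpha\beta/(\alpha+\beta)$. In both cases
$$H=0,\qquad0\le\gamma\le(\alpha+\beta)/4.$$

We compute the right derivative of $H$. The common drift $x-x^3+u_0$ changes a difference $x-y$ at the rate $(x-y)(1-x^2-xy-y^2)$. At $H=0$ it therefore contributes
$$\alpha\beta(a-a')(b-b')=-\alpha\beta(\alpha+\gamma)(\beta+\gamma).$$

An active channel adds the velocities $\varepsilon/5$ and $-\varepsilon$ to $a,a'$ in some order, and $0$ and $\varepsilon$ to $b,b'$ in some order. The partial derivatives are
$$H_a=2\alpha+\beta+\gamma\ \ge\ H_{a'}=\beta-\gamma,\qquad H_{b'}=\gamma-\alpha\ \ge\ H_b=-\alpha-2\beta-\gamma.$$
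The channel thus contributes at most
$$\varepsilon\Big(\frac{2\alpha+\beta+\gamma}{5}-\alpha-\beta+2\gamma\Big)\le-\frac{\varepsilon}{20}(\alpha+\beta).$$

Hence $\dot H<0$, which prevents entry into $\mathcal Z$, except possibly in two cases.

- No channel is active and $\alpha\beta=0$. Then $a=a'=b$ or $a=b=b'$. By uniqueness of solutions these equalities persist while the input is constant, so the configuration stays outside $\mathcal Z$.
- A channel is active and $\alpha=\beta=0$. Then all four states coincide, and the $b$-cell with additional velocity $\varepsilon$ immediately becomes the largest. Again the configuration stays outside $\mathcal Z$.

This contradicts the choice of $t_*$. ∎
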